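# Contrastive Learning Beyond Two Modalities: Where the Gaussian Theory Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two jointly Gaussian modalities and linear encoders, Baptista, Stuart and Tran solve the contrastive learning problem by a singular value decomposition. We study how far this theory extends in the number of modalities. Call the *threshold* the least embedding dimension in which linear encoders match all pairwise conditional means to arbitrary accuracy. For three modalities we give a formula for the threshold, computable in polynomial time. For four or more, the threshold is NP-hard to approximate within some constant factor larger than one.

We then consider the optimal loss when the embedding dimension is part of the input. For three modalities it is already NP-hard to approximate within some constant factor larger than one. For four or more it is NP-hard to approximate within a factor $2^d$, where $d$ is the dimension of the data. These two lower bounds hold for the sum-of-pairs conditional loss and for the joint loss, both written as Kullback–Leibler divergences. They hold for linear encoders, for locally bounded nonlinear encoders, and for normalized encoders with a learned temperature.

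## 1 Introduction

Contrastive learning maps several data modalities into one latent space. Gaussian data provide a setting in which the optimal linear encoders for two modalities can be written down. The aim of this paper is to find the number of modalities at which such solutions stop being available. Subsection 1.1 explains the question and Subsection 1.2 gives two examples. Subsection 1.3 lists the results, Subsection 1.4 discusses earlier work, and Subsection 1.5 fixes notation.

### 1.1 Context

Baptista, Stuart and Tran [2] describe contrastive learning as the fitting of a tilted product measure. For two Gaussian modalities and linear encoders their theory answers two questions.

- *How large must the latent space be?* Both conditional means are matched once its dimension reaches the rank of the cross-covariance [2, Theorem 5.1 and Corollary 5.2].
- *What is optimal in a smaller latent space?* A truncated singular value decomposition (SVD) gives the minimizer, for both the conditional and the joint loss [2, Theorems 5.1 and 5.6].

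The authors expect more modalities to admit a similar analysis, and list this extension as future work. The framework does extend. We show that, unless P = NP, the first question has an efficiently computable answer for three modalities but not for four, and the second has none for three.

### 1.2 Illustrative Examples

**A sign obstruction.** Take three standard Gaussian scalars with all correlations equal to $-1/4$. Each pair can be matched in one latent dimension. All three pairs cannot, since the product of $G_1G_2$, $G_1G_3$ and $G_2G_3$ is a square.

**A rotation obstruction.** Take three standard Gaussian vectors in $\mathbb R^2$, with cross-covariances $\mathcal C_{12}=\mathcal C_{13}=I/4$ and $\mathcal C_{23}=R/4$. Here $R$ is a rotation through a small nonzero angle. Matching the conditional means requires $G_i^\top G_j=\mathcal C_{ij}$. In two latent dimensions the first two equations force $G_2=G_3$, so $G_2^\top G_3$ is symmetric and cannot equal $R/4$.

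Theorem 3.1 accounts for every obstruction that three modalities can present. With four modalities the obstructions can encode Boolean satisfiability.

### 1.3 Contributions and Paper Overview

The data are Gaussian throughout, and the number $m$ of modalities is fixed.

- **(C1)** For $m=3$ and linear encoders, we express the threshold as the largest number of positive eigenvalues in an explicit Hermitian pencil.
- **(C2)** For $m=3$ and linear encoders, we prove that the optimal conditional loss is NP-hard to estimate to within a small constant per coordinate.
- **(C3)** For $m\ge4$ and linear encoders, we prove that it is NP-hard to distinguish an exact match of the conditional means from a small constant error per coordinate.
- **(C4)** We deduce multiplicative lower bounds that also cover the joint loss, locally bounded nonlinear encoders, and normalized encoders with a learned temperature.

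Results (C2) and (C3) hold for covariances with condition number at most three. They survive enlargement of the latent space by a small constant factor. For linear encoders, and assuming P ≠ NP, the outcome is as follows.

| Modalities | Threshold | Optimal loss in a given dimension |
|---|---|---|
| $2$ | a rank [2] | SVD [2] |
| $3$ | an inertia formula | no polynomial-time approximation scheme |
| $\ge4$ | no polynomial-time approximation scheme | no polynomial-time $2^d$-approximation |

Section 2 sets up the problem. Section 3 contains (C1) and (C2), Section 4 contains (C3), and Section 5 contains (C4). The proofs are in Appendices A–E. Appendix F states the results we quote.

### 1.4 Literature Review

Summing the bimodal loss over all pairs of modalities is standard practice [16]. Nakada et al. [11] interpret a gradient step for such losses through a sum of SVD objectives. Stuart and Wolf [15] show that the sum-of-pairs model can match all pairwise conditionals when the latent dimension is unrestricted, although it cannot represent every joint law. We study the restricted dimension.

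The closest hardness result is due to Tunçel, Vavasis and Zhou [17]. They prove that choosing the diagonal of a symmetric matrix to make it positive semidefinite of least rank is NP-hard, as are certain approximate versions. In our terms each of their modalities is a scalar, so the number of modalities grows with the instance. We need only four, and we obtain constant gaps in both rank and error per coordinate.

The number of views also grows in the hardness proof for multiset canonical correlation analysis [14]. In hardness results for matrix completion [4, 6, 7], the pattern of missing entries encodes the instance. Our pattern is fixed: it consists of three or four diagonal blocks.

Three ingredients have antecedents. Lemma A.1 is a real, one-sided relative of the inertia criterion for isotropic subspaces of Li and Sze [9], and rests on Williamson's normal form [18]. Lemma B.1 borrows from the theory of quantum expanders [3, 13] the use of a spectral gap to control approximate commutants. Proposition C.1 concerns quadratic optimization over a Grassmannian, which is known to be NP-hard in general [8]. We need a special quadratic form and a constant gap.

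### 1.5 Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $[X,Y]=XY-YX$. A Hermitian matrix has $\operatorname{in}_+$ positive and $\operatorname{in}_-$ negative eigenvalues. PSD means symmetric and positive semidefinite, and projectors are orthogonal. A symmetric matrix partitioned by modality is *hollow* if its diagonal blocks vanish. Inputs to computational problems are rational and written in binary.

## 2 Multimodal Contrastive Learning

Subsection 2.1 extends the objectives of [2] to $m$ modalities. Subsection 2.2 evaluates them for linear encoders.

**Data Assumption 2.1.** The vector $u=(u_1,\dots,u_m)$, with $u_i\in\mathbb R^{n_i}$, has law $\mu=\mathcal N(0,\mathcal C)$ with $\mathcal C\succ0$. Its dimension is $d=\sum_i n_i$.

### 2.1 Population Level Objectives

Encoders $g_i:\mathbb R^{n_i}\to\mathbb R^{n_e}$ define tiltings of the marginals $\mu_i$:
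$$\nu_{i|j}(du_i|u_j)\propto e^{\langle g_i(u_i),g_j(u_j)\rangle}\mu_i(du_i),\qquad \nu(du)\propto e^{\sum_{i<j}\langle g_i(u_i),g_j(u_j)\rangle}\prod_i\mu_i(du_i).$$
The conditional and joint objectives are
$$\mathsf J_{\rm cond}=\frac12\sum_{i\ne j}\mathbb E_{u_j}\,\mathsf D_{\rm kl}(\mu_{i|j}\|\nu_{i|j}),\qquad \mathsf J_{\rm joint}=\mathsf D_{\rm kl}(\mu\|\nu).$$
An objective is infinite if its tiltings cannot be normalized. For $m=2$ these are the objectives of [2].

### 2.2 Linear Encoders

Let $g_i(u_i)=G_i\mathcal C_{ii}^{-1/2}u_i$. Define hollow matrices $\Omega$ and $H=H(G)$ by
$$\Omega_{ij}=\mathcal C_{ii}^{-1/2}\mathcal C_{ij}\mathcal C_{jj}^{-1/2},\qquad H_{ij}=G_i^\top G_j\qquad(i\neq j).$$
In whitened coordinates $\mu_{i|j}=\mathcal N(\Omega_{ij}u_j,I-\Omega_{ij}\Omega_{ji})$ and $\nu_{i|j}=\mathcal N(H_{ij}u_j,I)$. If $H\prec I$, then $\nu=\mathcal N(0,(I-H)^{-1})$. With $f(x)=-x-\log(1-x)$, the formula for the divergence between Gaussians gives
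$$\begin{aligned}\mathsf J_{\rm cond}&=\tfrac14\|H-\Omega\|_F^2+\tfrac14\textstyle\sum_{i\ne j}\operatorname{Tr}f(\Omega_{ij}\Omega_{ji}),\\ \mathsf J_{\rm joint}&=\tfrac12\operatorname{Tr}\big(f(H)+f(-\Omega)-H\Omega\big).\end{aligned}\tag{1}$$
The second term of $\mathsf J_{\rm cond}$ does not depend on the encoders. The first vanishes exactly when all pairwise conditional means are matched.

**Optimization Problem 2.2.** Determine the *excess loss* and the *threshold*
$$\mathsf E(r)=\inf_{G:\ n_e\le r}\tfrac14\|H(G)-\Omega\|_F^2,\qquad r^*=\min\{r\in\mathbb Z_{\ge0}:\mathsf E(r)=0\}.$$

We call $\mathcal C$ *well conditioned* if $\mathcal C_{ii}=I$ for all $i$ and its eigenvalues lie in $[1/2,3/2]$.

## 3 Three Modalities

Subsection 3.1 computes the threshold. Subsection 3.2 shows that the excess loss below it is hard to compute.

### 3.1 Matching the Conditional Means

**Theorem 3.1.** *If $m=3$, then*
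$$r^*=\max_{t\in\mathbb R}\ \operatorname{in}_+\begin{pmatrix}0&\mathcal C_{12}&\mathcal C_{13}\\ \mathcal C_{21}&0&(1+\mathrm it)\,\mathcal C_{23}\\ \mathcal C_{31}&(1-\mathrm it)\,\mathcal C_{32}&0\end{pmatrix}.$$
*This number can be computed in polynomial time.*

The proof is in Appendix A. The sign obstruction of Subsection 1.2 appears at $t=0$ and gives $r^*=2$. The rotation obstruction appears only for large $|t|$ and gives $r^*=3$.

**Remark 3.2.** The infimum $\mathsf E(r^*)=0$ need not be attained. For scalars with $\Omega_{12}=\Omega_{13}=1/4$ and $\Omega_{23}=0$, it is approached by $G_1=1/(4\epsilon)$ and $G_2=G_3=\epsilon$.

### 3.2 Below the Threshold

**Theorem 3.3.** *There is $\delta>0$ for which the following problem is NP-hard. Given a well-conditioned $\mathcal C$ with $m=3$, an integer $r$ and a number $\alpha\in[0,d]$, distinguish*
$$\mathsf E(r)\le\alpha\qquad\text{from}\qquad\mathsf E\big((1+\delta)r\big)\ge\alpha+\delta d.$$

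The proof is in Appendix C. It starts from data whose cross-covariances are all the same multiple of the identity, so that every common $r$-dimensional subspace is an optimal choice of features. After a small perturbation, choosing among these subspaces amounts to solving a maximum cut problem.

## 4 Four or More Modalities

With four modalities, hardness reaches the threshold itself.

**Theorem 4.1.** *For each $m\ge4$ there is $\delta>0$ for which the following problem is NP-hard. Given a well-conditioned $\mathcal C$ and an integer $r$, distinguish between these cases:*

1. *Some linear encoders with $n_e=r$ satisfy $H(G)=\Omega$.*
2. *$\mathsf E\big((1+\delta)r\big)\ge\delta d$.*

*In particular, $r^*$ is NP-hard to approximate within a factor $1+\delta$.*

The proof is in Appendix D. The contrast with Theorem 3.1 has a simple source. For three modalities, the threshold is governed by the largest subspace on which *one* bilinear form is PSD. Four modalities can impose this requirement on *two* arbitrary forms at once.

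**Remark 4.2.** The enlargement factor in Theorems 3.3 and 4.1 cannot be raised to $\binom m2$, unless P = NP. Giving each pair its own $r$ latent coordinates, and using the SVD there, produces an excess loss of at most $\mathsf E(r)$.

## 5 General Encoders and the Joint Loss

The lower bounds do not depend on linearity. We consider three classes of encoders:

- **(L)** linear maps;
- **(M)** all locally bounded measurable maps;
- **(N)** measurable maps with $|g_i(u_i)|=\tau^{-1/2}$ for all $i$ and $u_i$, where $\tau>0$ is also optimized.

Class (N) corresponds to cosine similarity with a learned temperature.

**Theorem 5.1.** *Fix $m\ge3$, one of the classes (L), (M), (N), and one of the objectives $\mathsf J_{\rm cond}$, $\mathsf J_{\rm joint}$. Given a well-conditioned $\mathcal C$ and an embedding dimension $n_e$, it is NP-hard to approximate the infimum of the objective over the class*

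1. *within a factor $1+\delta'$ if $m=3$, where $\delta'>0$ is an absolute constant;*
2. *within a factor $2^d$ if $m\ge4$.*

The proof, in Appendix E, weakens the correlations in the preceding instances by a factor $4^{-d}$.

## 6 Discussion and Outlook

Unless P = NP, the low-rank solutions of [2] have no efficiently computable extension beyond two modalities, while the formula for the threshold extends to three and no further. These are worst-case statements. The embedding dimension in our instances is proportional to $d$, and the constants $\delta,\delta'$ are small and have not been optimized. We do not know whether the three-modality excess loss can be approximated within some larger constant factor.

## Appendix A: Proof of the Inertia Formula

**Lemma A.1.** *Let $S$ be a symmetric form and $K$ a skew form on a finite-dimensional real space, and let $k=\max_{t\in\mathbb R}\operatorname{in}_-(S+\mathrm itK)$. There is a real subspace of codimension at most $k$ on which $K=0$ and $S\succeq0$.*

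*Proof.* Replacing $S$ by $S'\succ S$ does not increase $k$. By compactness of the Grassmannian, it therefore suffices to treat a dense set of forms $S$. So assume that $S$ is nondegenerate on $\ker K$, and that $K^{-1}S$ has simple nonzero eigenvalues on the $S$-orthogonal complement $\mathcal W$ of $\ker K$. These conditions define a nonempty Zariski-open set.

Fact F.1 splits $\mathcal W$ into a space $\mathcal H$, *positive* planes with $S=\lambda_aI$, and *negative* planes with $S=-\kappa_bI$, where $\lambda_a,\kappa_b>0$. On $\mathcal H$ the form $S+\mathrm itK$ is nonsingular and vanishes on a half-dimensional subspace, so half of its eigenvalues are negative. On the planes the eigenvalues are $\lambda_a\pm t$ and $-\kappa_b\pm t$. Hence
$$k=\operatorname{in}_-(S|_{\ker K})+\tfrac12\dim\mathcal W+e,\qquad e=\max_{t\ge0}\big(\#\{b:\kappa_b>t\}-\#\{a:\lambda_a\ge t\}\big)\ge0.$$

Join a negative plane $b$ to a positive plane $a$ when $\lambda_a\ge\kappa_b$. Any set of negative planes outnumbers its neighbours by at most $e$, as one sees by taking $t$ just below its least $\kappa_b$. By the defect form of Hall's theorem, some matching covers all but at most $e$ negative planes. Take the direct sum of:

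- a maximal positive subspace of $\ker K$;
- the half-dimensional subspace of $\mathcal H$ on which both forms vanish;
- a line in each unmatched positive plane;
- the plane $\{((y,z),(y,-z))\}$ in each matched pair.

On the last of these, $K=0$ and $S=(\lambda_a-\kappa_b)(y^2+z^2)\geq0$. The sum therefore has the required properties and codimension at most $k$. ∎

*Proof of Theorem 3.1.* For a hollow matrix $M$, let $M[t]$ be obtained by multiplying $M_{23}$ by $1+\mathrm it$ and $M_{32}$ by $1-\mathrm it$. The matrix in the theorem is congruent to $\Omega[t]$. Put $r=\max_t\operatorname{in}_+\Omega[t]$.

*Lower bound.* We have
$$H(G)[t]=\operatorname{diag}(G_i)^\top(c_t\otimes I_{n_e})\operatorname{diag}(G_i),\qquad c_t=\begin{pmatrix}0&1&1\\1&0&1+\mathrm it\\1&1-\mathrm it&0\end{pmatrix}.$$
The matrix $c_t$ has trace $0$ and determinant $2$, so it has exactly one positive eigenvalue. Thus $\operatorname{in}_+H(G)[t]\le n_e$. This inequality passes to limits, and so $r^*\ge r$.

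*Upper bound.* Let $F=(\Omega_{12}\ \ \Omega_{13})$. On $\ker F\subset\mathbb R^{n_2}\oplus\mathbb R^{n_3}$ consider the form $\beta(x,y)=-x_2^\top\Omega_{23}y_3$, with symmetric part $S$ and skew part $K$. Block elimination shows that $\Omega[t]$ is congruent to
$$\begin{pmatrix}0&I_{\operatorname{rank}F}\\ I_{\operatorname{rank}F}&0\end{pmatrix}\oplus\big(-2(S+\mathrm itK)\big)\oplus0.$$
Hence $r=\operatorname{rank}F+\max_t\operatorname{in}_-(S+\mathrm itK)$. Lemma A.1 gives a subspace $\mathcal V\subset\ker F$, of codimension $r$ in $\mathbb R^{n_2+n_3}$, on which $\beta$ is PSD.

Write $\beta(x,y)=\sum_s\ell_s(x)\ell_s(y)$ on $\mathcal V$, with linearly independent functionals $\ell_s$. If $x_2=0$ or $x_3=0$, then $\beta(x,x)=0$ and every $\ell_s(x)$ vanishes. So there are vectors $a_s,b_s$ with $\ell_s(x)=a_s^\top x_2=-b_s^\top x_3$ on $\mathcal V$.

Let $\mathcal V_2,\mathcal V_3$ be the two projections of $\mathcal V$. The form $\Omega_{23}-\sum_sa_sb_s^\top$ vanishes on $\mathcal V_2\times\mathcal V_3$. Given bases $(a_k')$ of $\mathcal V_2^\perp$ and $(b_l')$ of $\mathcal V_3^\perp$, there are therefore vectors $v_k,w_l$ with
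$$\Omega_{23}=\sum_sa_sb_s^\top+\sum_ka'_kv_k^\top+\sum_lw_l\,b_l'^\top.$$
The vectors $(a_s,b_s)$, $(a'_k,0)$ and $(0,b'_l)$ lie in $\mathcal V^\perp$. They are independent, because the $a_s$ are independent modulo $\mathcal V_2^\perp$. Complete them by vectors $z_j$ to a basis of $\mathcal V^\perp$, and let $Z$ have this basis as its $r$ rows. Since $\mathcal V\subset\ker F$, we have $F=TZ$ for some $T$.

Let $(G_2\ \ G_3)$ have the rows
$$(a_s,b_s),\qquad(\epsilon^{-1}a'_k,\epsilon v_k),\qquad(\epsilon w_l,\epsilon^{-1}b'_l),\qquad\epsilon z_j.$$
As $\epsilon\to0$ we have $G_2^\top G_3\to\Omega_{23}$. Also $\Lambda_\epsilon(G_2\ \ G_3)\to Z$ for a diagonal matrix $\Lambda_\epsilon$ with entries $1$, $\epsilon$ and $\epsilon^{-1}$. Taking $G_1^\top=T\Lambda_\epsilon$ gives $H(G)\to\Omega$, so $r^*\le r$.

*Computation.* The coefficients of the characteristic polynomial of the matrix in the theorem are rational polynomials in $t$, computable by interpolation. Their signs determine $\operatorname{in}_+$ by Descartes' rule, since all eigenvalues are real. By lower semicontinuity the maximum is attained on an open set. It suffices to isolate the real roots of the nonzero coefficients and test one rational point in each complementary interval. This takes polynomial time. ∎

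## Appendix B: A Rigidity Lemma

In Appendices B–D all matrices have $O(N)$ rows and columns, and the constants in $O(\cdot)$ are absolute. We put
$$\operatorname{tr}=N^{-1}\operatorname{Tr},\qquad\langle X,Y\rangle=\operatorname{tr}X^\top Y,\qquad\|X\|^2=\langle X,X\rangle,$$
and write $\|X\|_1$ for the trace norm divided by $N$. We use freely that $\|XY\|\le\|X\|_{\rm op}\|Y\|$ and $|\langle X,Y\rangle|\le\|X\|_{\rm op}\|Y\|_1$.

Each reduction produces a hollow rational matrix $M$ with $\|M\|_{\rm op}=O(1)$. For a small rational constant $\zeta>0$, the covariance $\mathcal C=I+\zeta M$ is well conditioned. Rescaling the encoders gives
$$\mathsf E(r)=\tfrac14\zeta^2N\inf_{n_e\le r}\|H(G)-M\|^2.\tag{2}$$

Let $N=nb$ and $q=9N$. We partition $q\times q$ matrices into $9\times9$ *cells* of size $N$, and define
$$D=\operatorname{diag}(1,\dots,9)\otimes I_N,\qquad R_x=\operatorname{diag}(1,1,-1,\dots,-1)\otimes\operatorname{diag}(x)\otimes I_b$$
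for $x\in\{\pm1\}^n$. Since $\|[D,X]\|^2=\sum_{k,l}(k-l)^2\|X_{kl}\|^2$, every $X$ is within $\|[D,X]\|$ of its cell-diagonal part. For a symmetric $n\times n$ matrix $A$, let $\widehat A$ have $A\otimes I_b$ in cells $(1,2)$ and $(2,1)$, and zeros elsewhere.

**Lemma B.1.** *Given $n$, one can construct in time polynomial in $n$ an integer $b$ and a symmetric integer $q\times q$ matrix $B$ with the following properties.*

1. *$\|B\|_{\rm op}=O(1)$, and the diagonal cells and the cell $(1,2)$ of $B$ vanish.*
2. *$B+R_xBR_x=0$ for every $x\in\{\pm1\}^n$.*
3. *If $X$ is symmetric and cell-diagonal with $\|X\|_{\rm op}\le1$, then*
$$\min_x\|X-R_x\|=O(\|B+XBX\|^{1/2}).$$

*Proof. Construction.* Let $p$ be the least prime exceeding both $n$ and a large constant. Put $\Gamma=SL_2(\mathbb F_p)$ and $b=|\Gamma|$. Index $\mathbb R^N$ by pairs $(a,g)\in\{1,\dots,n\}\times\Gamma$, and let $w(g)$ be the first row of $g$. Let $\chi$ be the Legendre symbol, modified so that $\chi(0)=1$. Define seven orthogonal matrices:

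- $U_0=I$;
- $U_1,U_2$ are the permutations $(a,g)\mapsto(a,sg)$, for the two generators $s$ in Fact F.2;
- $U_3,\dots,U_6$ are diagonal, with entries $\chi(w_i(g)+a+e)$ for $i\in\{1,2\}$ and $e\in\{0,1\}$.

Set $B_{1,3+t}=I$ and $B_{2,3+t}=U_t$ for $0\le t\le6$, extend symmetrically, and set all other cells to zero. Property 1 is clear. Property 2 holds because each $U_t$ commutes with $\operatorname{diag}(x)\otimes I_b$.

*A spectral gap.* For an $N\times N$ matrix $Y$, let $y_a$ be the mean over $g$ of $Y_{(a,g),(a,g)}$. We claim that
$$\|Y-\operatorname{diag}(y)\otimes I_b\|^2=O\Big(\sum_t\|U_t^\top YU_t-Y\|^2\Big).\tag{3}$$
Both sides are sums over triples $(a,a',h)$ of contributions from the functions $\varphi(g)=Y_{(a,g),(a',gh)}$. By Fact F.2, the terms $t=1,2$ control $\sum_g(\varphi(g)-\bar\varphi)^2$. This settles the triples $(a,a,I)$.

For any other triple, consider the mean of $\chi(w_i+a+e)\,\chi((wh)_i+a'+e)$, where $w=w(g)$ is uniform on $\mathbb F_p^2\setminus\{0\}$. At a cost $O(1/p)$ we may take $w$ uniform on $\mathbb F_p^2$ and restore $\chi(0)=0$. There are two cases.

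- If column $i$ of $h$ has a nonzero off-diagonal entry, the two arguments are independent and the mean is zero.
- Otherwise $h=\operatorname{diag}(c,c^{-1})$. For $i=1$ the mean is $\pm1/p$ unless $a'+e=c(a+e)$, because $\sum_z\chi(z)\chi(z+k)=-1$ for $k\neq0$. This equation cannot hold for both values of $e$, as that would give $c=1$ and $a=a'$.

Thus some diagonal $U_t$ has opposite signs at $(a,g)$ and $(a',gh)$ for all $g$ in a set $\Gamma'$ of size at least $b/3$. Its term controls $\sum_{g\in\Gamma'}\varphi(g)^2$. Finally,
$$\tfrac b3\bar\varphi^2\le2\sum_{g\in\Gamma'}\varphi(g)^2+2\sum_{g\in\Gamma}(\varphi(g)-\bar\varphi)^2,$$
which proves (3).

*Property 3.* Let $\sigma=\|B+XBX\|=O(1)$, and let $X_1,\dots,X_9$ be the diagonal cells of $X$. Then
$$\|I+X_1X_{3+t}\|\le\sigma,\qquad\|I+U_t^\top X_2U_tX_{3+t}\|\le\sigma.$$
Symmetric $N\times N$ contractions satisfy $\|Y+Y'\|^2\le2\operatorname{tr}(I+YY')\le2\|I+YY'\|$. So $X_1$, $-X_{3+t}$ and $U_t^\top X_2U_t$ all agree up to $O(\sqrt\sigma)$. Taking $t=0$ shows that $X_2$ agrees with them too.

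By (3), $X_1$ is within $O(\sqrt\sigma)$ of $\operatorname{diag}(y)\otimes I_b$ for some $y\in[-1,1]^n$. Moreover $\|I-X_1^2\|\le\sigma+\|X_1+X_3\|=O(\sqrt\sigma)$. As $1-|y_a|\le1-y_a^2$, rounding $y$ to a sign vector $x$ costs $O(\sqrt\sigma)$. ∎

## Appendix C: Proof of Hardness for Three Modalities

For a symmetric $q\times q$ matrix $E$, with $q$ even, define
$$\Phi(E)=\min\big\{\|[D,Q]\|^2+\langle E,Q\rangle:\ Q\text{ a projector of rank }q/2\big\}.$$

**Proposition C.1.** *There is $\delta_0>0$ such that, given a symmetric $E$ with $\|E\|_{\rm op}\le1$ and a number $\alpha_0=O(1)$, it is NP-hard to distinguish $\Phi(E)\le\alpha_0$ from $\Phi(E)\ge\alpha_0+\delta_0$.*

*Proof.* Take two disjoint copies of a graph from Fact F.3. Let the union have $n$ vertices and adjacency matrix $A$. Let $c(x)$ be the number of edges not cut by $x\in\{\pm1\}^n$, divided by $n$, and put $c^*=\min_xc(x)$. Using opposite signs on the two copies, we see that some minimizer has $\sum_ax_a=0$. Note that
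$$\|\widehat A+R_x\widehat AR_x\|^2=16\,c(x).\tag{4}$$

Fix a small rational $\epsilon>0$, and put $\eta=\epsilon^3$ and $B'=B+\epsilon\widehat A$. Let $T$ have cells $T_{kl}=\eta B'_{kl}/|k-l|$ for $k\ne l$, and zero diagonal cells. Put
$$E=-[D,[D,T]],\qquad\Psi(R)=\|[D,R-T]\|^2.$$
Then $E$ is symmetric and $\|E\|_{\rm op}=O(\eta)$. The substitution $R=2Q-I$ shows that the minimum $\Psi^*$ of $\Psi$ over symmetric orthogonal matrices of trace zero is $4\Phi(E)+\eta^2\|B'\|^2$. We prove that
$$\Psi^*=\eta^2\epsilon^2\big(4c^*+O(\sqrt\epsilon)\big).\tag{5}$$
For a sufficiently small constant $\epsilon$, this and Fact F.3 give the proposition.

*Upper bound.* Let $X=R_x$ for a minimizer $x$ with zero sum. The symmetric matrix $K=\frac12(T-XTX)$ anticommutes with $X$. Hence $R=(X+K)(I+K^2)^{-1/2}$ is symmetric and orthogonal. Its trace is an integer, so deforming $K$ to zero shows that it equals $\operatorname{Tr}X=0$. Since $\|R-X-K\|_{\rm op}=O(\eta^2)$,
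$$\Psi(R)=\tfrac14\eta^2\|B'+XB'X\|^2+O(\eta^3)=4\eta^2\epsilon^2c^*+O(\eta^3).$$

*Lower bound.* Let $R$ attain $\Psi^*$, which we now know to be $O(\eta^2\epsilon^2)$. Write $R=X+Y$, where $X$ is the cell-diagonal part. Then $\|X\|_{\rm op}\le1$ and $\|Y\|\le\|[D,R]\|=O(\eta)$.

Because $R^2=I$, the cell-diagonal part of $Y^2$ is $I-X^2$ and its remaining part is $-(XY+YX)$. Both therefore have $\|\cdot\|_1$-norm $O(\eta^2)$, and so does
$$Y+XYX=Y(I-X^2)+(XY+YX)X.$$
The same holds for $\widetilde Y+X\widetilde YX$, where $\widetilde Y_{kl}=|k-l|Y_{kl}$.

Put $Z=B'+XB'X$ and $W=\eta B'-\widetilde Y$. Then $\|Z\|_{\rm op}=O(1)$ and $\|W\|^2=\Psi^*$, so
$$\begin{aligned}\eta\|Z\|^2&=\langle Z,\widetilde Y+X\widetilde YX\rangle+\langle Z,W+XWX\rangle\\&\le O(\eta^2)+2\|Z\|\sqrt{\Psi^*}\le O(\eta^2)+\tfrac\eta2\|Z\|^2+2\Psi^*/\eta.\end{aligned}$$
As $B$ and $\widehat A$ occupy different cells, it follows that
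$$\|B+XBX\|^2+\epsilon^2\|\widehat A+X\widehat AX\|^2=\|Z\|^2\le4\Psi^*/\eta^2+O(\eta).$$
The right side is $O(\epsilon^2)$, so Lemma B.1 gives $\|X-R_x\|=O(\sqrt\epsilon)$ for some $x$. By (4), the left side is then at least $\epsilon^2(16c^*-O(\sqrt\epsilon))$. This proves (5). ∎

**Lemma C.2.** *Let $E$ be symmetric with $\|E\|_{\rm op}\le1$, let $E'=E/3-D^2$, and let $\theta>0$ be small. Put*
$$M_{12}=I+\theta D,\qquad M_{13}=I-\theta D,\qquad M_{23}=I+\theta^2E'.$$
*If $q/2\le n_e\le q/2+\theta^3N$, then*
$$\inf_G\sum_{i<j}\|G_i^\top G_j-M_{ij}\|^2=\tfrac{27}2+\tfrac23\theta^2\Phi(E)+O(\theta^3).$$

*Proof. Upper bound.* Let $Q$ attain $\Phi(E)$. Put $P=I-Q$, $Y=PDQ$ and $L=PDP+Y/3$. The maps $G_1=P$, $G_2=P+\theta L$ and $G_3=P-\theta L$ take values in the range of $P$, which has dimension $q/2$. The three residuals $M_{ij}-G_i^\top G_j$ are
$$Q\pm\theta\big(\tfrac23Y+QD\big),\qquad Q+\tfrac\theta3(Y-Y^\top)+\theta^2(E'+L^\top L).$$
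Since $LQ=Y/3$, their squared norms add up to
$$\tfrac{27}2+\theta^2\Big(\big(\tfrac89+\tfrac29+\tfrac29\big)\|Y\|^2+2\operatorname{tr}Q(D^2+E')\Big)+O(\theta^3).$$
This is the claimed value, because $\|[D,Q]\|^2=2\|Y\|^2$.

*Lower bound.* Choose projectors $P_i'$ of rank $n_e$ with $G_i=G_iP_i'$, and projectors $P_i\preceq P'_i$ of rank $q/2$. Then
$$\|G_i^\top G_j-M_{ij}\|^2\ge\|M_{ij}\|^2-\|P'_iM_{ij}P'_j\|^2\ge\|M_{ij}\|^2-\|P_iM_{ij}P_j\|^2-O(\theta^3).\tag{6}$$
Let $\sigma_{ij}=\|P_i-P_j\|$ and $\sigma^2=\sum_{i<j}\sigma_{ij}^2$. For any symmetric $W$,
$$\|P_i(I+W)P_j\|^2=\tfrac92-\tfrac12\sigma_{ij}^2+\operatorname{tr}W\big(P_i+P_j-(P_i-P_j)^2\big)+\operatorname{tr}P_iWP_jW.$$
Put $P=P_2$, $Q=I-P$, $V=P_2-P_3$ and $h=\|[D,P]\|$. Sum the last identity over the three pairs, and replace each $P_i$ by $P$ in the terms of order $\theta^2$. The replacement costs $O(\theta^2\sigma)=O(\theta\sigma^2+\theta^3)$. Using $2\operatorname{tr}PDPD=2\operatorname{tr}PD^2-h^2$, we obtain
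$$\sum_{i<j}\|P_iM_{ij}P_j\|^2=\tfrac{27}2-\tfrac12\sigma^2+\theta\operatorname{tr}DV+\theta^2\big(\tfrac23\operatorname{tr}PE-h^2\big)+O(\theta\sigma^2+\theta^3).$$

We have $PVP=PV^2$ and $QVQ=-QV^2$. Therefore
$$\operatorname{tr}DV=\langle PDQ+QDP,V\rangle+O(\sigma^2)\le h\sigma_{23}+O(\sigma^2).$$
The triangle inequality gives $\sigma^2\ge\frac32\sigma_{23}^2$. So the terms involving $\sigma$ and $V$ contribute at most
$$\theta h\sigma_{23}-\big(\tfrac34-O(\theta)\big)\sigma_{23}^2\le\tfrac13\theta^2h^2+O(\theta^3).$$
Finally, $\sum_{i<j}\|M_{ij}\|^2=27+\frac23\theta^2\operatorname{tr}E+O(\theta^4)$. Summing (6) gives the lower bound $\frac{27}2+\frac23\theta^2(h^2+\operatorname{tr}QE)-O(\theta^3)$, and $h^2+\operatorname{tr}QE\ge\Phi(E)$. ∎

*Proof of Theorem 3.3.* Apply Lemma C.2 to the instances of Proposition C.1, with a rational constant $\theta$ that is sufficiently small relative to $\delta_0$. Here $d=27N$, and we take $r=q/2$. The two cases of the proposition give values separated by at least $\theta^2\delta_0/3$, even if $\theta^3N$ extra dimensions are allowed in the second. Equation (2) completes the proof. ∎

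## Appendix D: Proof of Hardness for Four Modalities

*Proof of Theorem 4.1.* Appending independent scalar modalities changes neither $\mathsf E$ nor the solvability of $H(G)=\Omega$. So we may take $m=4$.

*Construction.* Take a formula from Fact F.4, with $n$ occurrences of literals. Let $A$ be the adjacency matrix of the graph joining occurrences of opposite literals. Its degrees are at most four. Let $A'_{aa'}=1$ if $a$ and $a'$ lie in the same clause, including when $a=a'$, and $A'_{aa'}=0$ otherwise. Let $C$ be the $q\times q$ matrix with $A'\otimes I_b$ in cell $(1,1)$ and zeros elsewhere.

Write $Y^\wedge$ for $Y$ with its cells below the diagonal negated. Define $2q\times2q$ matrices
$$L=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}(B+\widehat A)^\wedge&D\\-D&B^\wedge\end{pmatrix},\qquad S=\tfrac52I-\begin{pmatrix}0&0\\0&C\end{pmatrix}.$$
Thus $K$ is skew and $S$ is symmetric. For a small rational constant $\epsilon>0$ put
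$$F_1=\epsilon S+L,\qquad F_2=\epsilon S-L+K.$$
The first three modalities have dimension $2q$, and the fourth has dimension $4q$. Set $r=5q$ and
$$M_{12}=0,\quad M_{13}=-F_1,\quad M_{23}=-F_2,\quad(M_{41}\ \ M_{42}\ \ M_{43})=\begin{pmatrix}I&-I&0\\0&I&-I\end{pmatrix}.$$

For $x\in\{\pm1\}^n$, call the occurrence $a$ *selected* if $x_a=1$. Let $P_x=(I+R_x)/2$, and let $\Pi_x=P_x\oplus(I-P_x)$, a projector of rank $q$.

*Satisfiable formulas.* Select one true literal in each clause, and write $\Pi=\Pi_x$, with range $\mathcal V$. Clearly $\Pi L\Pi=0$. Also $\Pi K\Pi=0$, because the cell-diagonal matrix $R_x$ commutes with $D$ and anticommutes with $B$, and no two selected occurrences are adjacent. Each clause has only two unselected occurrences, so $S\succeq\frac12I$ on $\mathcal V$. Thus $F_1$ and $F_2$ both restrict to the positive definite form $\epsilon S$ on $\mathcal V$.

Put $F_3=(F_1+F_2)^\top$. Let $\Sigma_\lambda$ be the symmetric matrix on the first three modalities with off-diagonal blocks $M_{ij}$ and diagonal blocks
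$$F_i\Pi+\Pi F_i^\top-\Pi F_i\Pi+\lambda(I-\Pi).$$
The $i$th diagonal block acts as $F_i$ on vectors in $\mathcal V$. Hence $\Sigma_\lambda$ annihilates $\mathcal V_0=\{(v,v,v):v\in\mathcal V\}$. On $\mathcal V^3$ its quadratic form is
$$\epsilon(v_1-v_3)^\top S(v_1-v_3)+\epsilon(v_2-v_3)^\top S(v_2-v_3),$$
which is positive definite modulo $\mathcal V_0$. The term in $\lambda$ is $\lambda$ times the projector onto $(\mathcal V^3)^\perp$. By the Schur complement criterion, $\Sigma_\lambda$ is PSD with kernel exactly $\mathcal V_0$ when $\lambda$ is large.

So $\Sigma_\lambda$ is the Gram matrix of some $(G_1\ G_2\ G_3)$ with $6q-q=r$ rows and row space $\mathcal V_0^\perp$. The rows of $(M_{41}\ M_{42}\ M_{43})$ lie in this space. We can therefore solve for $G_4$, and then $H(G)=M$.

*The converse.* Suppose that $n_e\le r+\epsilon^2N$ and $\|H(G)-M\|\le\epsilon^2$. We find an assignment satisfying all but $O(\epsilon n)$ of the $n/3$ clauses. For small $\epsilon$, the theorem then follows from Fact F.4 and (2).

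*Step 1: a subspace on which both forms are nearly PSD.* The kernel of $(G_1\ G_2\ G_3)$ contains $k$ orthonormal vectors, for some $k$ with $q-\epsilon^2N\le k\le q$. Arrange them as columns, with blocks $W_1,W_2,W_3$, so that
$$\sum_{j\le3}G_jW_j=0,\qquad\sum_{j\le3}W_j^\top W_j=I_k.$$
Multiplying the first equation by $G_4^\top$ shows that $\|W_i-W_j\|=O(\epsilon^2)$. Multiplying it by $(G_iW_i)^\top$ shows, for $i=1,2$, that $W_i^\top F_iW_3$ is within $O(\epsilon^2)$ of the PSD matrix $(G_iW_i)^\top G_iW_i$.

The second equation now gives $\|3W_1^\top W_1-I_k\|=O(\epsilon^2)$. So $\sqrt3W_1$ is within $O(\epsilon^2)$ of its polar factor $V$, which has orthonormal columns. The projector $\Pi=VV^\top$ has $\operatorname{tr}\Pi\ge9-\epsilon^2$, and both $\Pi F_1\Pi$ and $\Pi F_2\Pi$ are within $O(\epsilon^2)$ of PSD matrices.

*Step 2: separating the constraints.* Taking skew parts shows that $\Pi(L-L^\top)\Pi$ and $\Pi K\Pi$ have norm $O(\epsilon^2)$. Taking symmetric parts shows that both of $\pm\Pi(L+L^\top)\Pi$ are within $O(\epsilon)$ of PSD matrices. Hence $\|\Pi L\Pi\|=O(\epsilon)$. Adding the two symmetric parts and dividing by $2\epsilon$ shows that $\Pi S\Pi$ is within $O(\epsilon)$ of a PSD matrix.

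*Step 3: rounding.* Write $\Pi$ in $q\times q$ blocks. We have $\|\Pi\|^2=\operatorname{tr}\Pi$ and $\|\Pi L\Pi\|^2=\operatorname{tr}\Pi_{11}\Pi_{22}$. Therefore
$$\|\Pi_{11}+\Pi_{22}-I\|^2+2\|\Pi_{12}\|^2=9-\operatorname{tr}\Pi+2\|\Pi L\Pi\|^2=O(\epsilon^2).$$
So $\Pi$ is within $O(\epsilon)$ of $P\oplus Q$, where $P=\Pi_{11}$ and $Q=I-P$.

The bound on $\Pi K\Pi$ gives $\|PDQ\|=O(\epsilon)$. Since $[P,D]=PDQ-QDP$, we may replace $P$ by its cell-diagonal part at a cost $O(\epsilon)$. This preserves $0\preceq P\preceq I$. Reading the bound on $\Pi K\Pi$ cell by cell now gives
$$\|PBP\|+\|QBQ\|+\|P\widehat AP\|=O(\epsilon).$$
The contraction $X=P-Q$ satisfies $B+XBX=2(PBP+QBQ)$. By Lemma B.1 there is $x$ for which $\|P-P_x\|$ and $\|\Pi-\Pi_x\|$ are $O(\sqrt\epsilon)$.

*Step 4: the assignment.* The number of adjacent selected pairs is $\frac n4\|P_x\widehat AP_x\|^2=O(\epsilon n)$. Each clause with no selected occurrence gives $\Pi_xS\Pi_x$ the eigenvalue $-1/2$ with multiplicity $b$. This matrix is within $O(\sqrt\epsilon)$ of a PSD matrix, so there are $O(\epsilon n)$ such clauses. Deselect all adjacent selected pairs, and make the remaining selected literals true. This satisfies all but $O(\epsilon n)$ clauses. ∎

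## Appendix E: Proof for General Encoders

*Proof of Theorem 5.1.* Take an instance $I+M$ constructed for Theorem 3.3 or 4.1, and let $\mathsf E$ be its excess loss. We may assume that $d$ is large, and $o(1)$ refers to $d\to\infty$. Use the data $\mu=\mathcal N(0,I+\zeta M)$, now with $\zeta=4^{-d}$. Let $\mathsf J^*$ be the infimum of the chosen objective over the chosen class. We show that, for $n_e\ge m$,
$$(1-o(1))\,\mathsf E(n_e)-o(1)\ \le\ \zeta^{-2}\mathsf J^*\ \le\ \mathsf E(n_e-m)+O(\zeta d^{3/2}).\tag{7}$$

This suffices. Take $n_e=r+m$, which is at most $(1+\delta)r$ for large $d$. Then $\zeta^{-2}\mathsf J^*$ is at most $\alpha+O(4^{-d}d^{3/2})$ in one case and at least $\alpha+\delta d-o(d)$ in the other. Here $\alpha\le d$ if $m=3$, and $\alpha=0$ if $m\ge4$.

*Upper bound.* In the definition of $\mathsf E$ it suffices to consider matrices $H_0=H(G)$ with $\|H_0-M\|_F\le\|M\|_F$. For the linear encoders with $H=\zeta H_0$, Taylor expansion of (1) shows that both objectives equal
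$$\tfrac14\zeta^2\|H_0-M\|_F^2+O(\zeta^3d^{3/2}).$$
This covers (L) and (M).

For (N), replace each of these linear encoders $g_i$ by
$$\frac{(g_i(u_i),\ \tau^{-1/2}e_i)}{(1+\tau|g_i(u_i)|^2)^{1/2}},$$
where $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. As $\tau\to0$, the new scores converge pointwise to the old ones. The score of a pair is bounded in absolute value by $\frac12\|H\|_{\rm op}(|u_i|^2+|u_j|^2)$, and the sum of the scores by $\frac12\|H\|_{\rm op}|u|^2$. Since $\|H\|_{\rm op}<1$, dominated convergence applies first to the normalizing constants and then to the objectives.

*Lower bound.* We may assume $\mathsf E(n_e)>0$. Take encoders in (M), the largest class, with finite objective. Let $\gamma$ be the standard Gaussian conditioned on $[-d,d]^d$. Its coordinates are independent and centred, with variance $s=1-o(1)$, and $\mu\ge(1-o(1))\gamma$ as measures. Define
$$G_i=s^{-1}\mathbb E_\gamma[g_i(u_i)u_i^\top],\qquad Z=\zeta^{-1}H(G)-M,\qquad\rho=2\sqrt{\mathsf E(n_e)}.$$
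Then $\|Z\|_F\ge\rho$ and $\rho\le\sqrt d$. Put $Y=\rho Z/\|Z\|_F$ and $t_{ij}=\zeta u_i^\top Y_{ij}u_j$.

Let $\phi(z)=e^z-1-z$. It satisfies $\phi(z)\ge\max(0,|z|-1)$, and its convex conjugate is $(1+t)\log(1+t)-t$. Hence
$$\phi(z)\ge tz-\tfrac12t^2-|t|^3\qquad(|t|\le\tfrac12).\tag{8}$$
With $\Delta=\log(d\nu/d\mu)$ and $\Delta_{ij}=\log(d\nu_{i|j}/d\mu_{i|j})$, we have
$$\mathsf J_{\rm joint}=\mathbb E_\mu\phi(\Delta),\qquad\mathsf J_{\rm cond}=\tfrac12\sum_{i\neq j}\mathbb E_\mu\phi(\Delta_{ij}).$$
The logarithms in the finite objective are therefore $\gamma$-integrable, and replacing $\mu$ by $\gamma$ costs at most a factor $1-o(1)$.

Up to functions of a single modality, $\Delta_{ij}$ has the form $\langle g_i,g_j\rangle-u_i^\top A_{ij}u_j$ with $\|A_{ij}-\zeta M_{ij}\|_{\rm op}=O(\zeta^2)$. Likewise $\Delta$ is a sum over $i<j$ of terms of this form. Under $\gamma$, the variable $t_{ij}$ is orthogonal to every integrable function that omits $u_i$ or $u_j$. Moreover
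$$\mathbb E_\gamma\big[t_{ij}(\langle g_i,g_j\rangle-u_i^\top A_{ij}u_j)\big]=\zeta^2s^2\operatorname{Tr}(Y_{ij}^\top Z_{ij})+O(\zeta^3d),\qquad\mathbb E_\gamma t_{ij}^2=\zeta^2s^2\|Y_{ij}\|_F^2.$$

Apply (8) to $\Delta_{ij}$ with $t=t_{ij}$, or to $\Delta$ with $t=\sum_{i<j}t_{ij}$. In both cases $|t|\le\zeta d^4$ on the cube. For either objective $\mathsf J$ we obtain
$$\zeta^{-2}\mathsf J\ge(1-o(1))\big(\tfrac12\operatorname{Tr}(YZ)-\tfrac14\|Y\|_F^2\big)-o(1)\ge(1-o(1))\tfrac14\rho^2-o(1).$$
This is the lower bound in (7). ∎

## Appendix F: Useful Results

**Fact F.1** (Williamson [18]). Let $K$ be a nondegenerate real skew form and $S$ a real symmetric form, and suppose that $K^{-1}S$ has simple nonzero eigenvalues. Then the space is a direct sum, orthogonal for both forms, of a subspace $\mathcal H$ and a family of planes. On $\mathcal H$ the map $K^{-1}S$ has no purely imaginary eigenvalue, and both forms vanish on a common half-dimensional subspace. Each plane has a basis in which $K=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $S$ is a nonzero multiple of $I$.

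**Fact F.2** (a consequence of Selberg's theorem; see [10, Section 4.4]). There is $c>0$ such that, for every prime $p$ and every $\varphi:SL_2(\mathbb F_p)\to\mathbb R$ with mean $\bar\varphi$,
$$\sum_s\sum_g(\varphi(sg)-\varphi(g))^2\ge c\sum_g(\varphi(g)-\bar\varphi)^2.$$
Here $s$ ranges over $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$.

**Fact F.3** ([1, 12]). There are constants $c,c'>0$ for which the following problem is NP-hard. Given a simple graph with $n$ vertices and degrees at most $c'$, and an integer $k$ with $0\le k\le c'n$, distinguish whether some cut leaves at most $k$ edges uncut or every cut leaves at least $k+cn$ edges uncut.

**Fact F.4** (Feige [5, Proposition 2.1.2]). There is $c>0$ for which the following problem is NP-hard. Given a formula with exactly three literals per clause and five occurrences of each variable, distinguish whether it is satisfiable or every assignment violates at least a fraction $c$ of its clauses.
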